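# Finding a $k$-Segment Mean in One Pass Takes $\tilde\Theta(k/\sqrt\varepsilon)$ Memory for Large $k$

Claude

*Autonomous unpublished manuscript*

## Abstract

The coreset of Rosman, Volkov, Feldman, Fisher and Rus divides a signal into $O(k\log n/\varepsilon^2)$ blocks and approximates the cost of every $k$-piecewise linear function. The simplest way to optimize over such a summary is to cut only at block endpoints. We ask how many endpoints must be kept for this to give a $(1+\varepsilon)$-approximation, whatever data is later attached to the signal.

For large $k$, the answer is $k/\sqrt\varepsilon$, up to a factor $O(\log^4(1/\varepsilon))$. The same rate governs the memory of streaming algorithms. We give a deterministic one-pass algorithm for $d$-dimensional signals that returns a $(1+\varepsilon)$-approximation with at most $k$ segments, using $O(dk\varepsilon^{-1/2}\log^4(1/\varepsilon))$ words plus a term independent of $k$. Every one-pass algorithm, even a randomized one, needs $\Omega(dk/\sqrt\varepsilon)$ bits. The upper bound rests on an exchange argument for least-squares segmentations. The lower bound hides $1/\sqrt\varepsilon$ almost disjoint optimal segmentations in a perturbed parabola.

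## 1 Introduction

Long recordings of video, location or prices are often summarized by a few linear pieces. An algorithm that reads such a recording once does not know how many of its $k$ pieces the future will consume. It must therefore be ready to segment the past into $j$ pieces for every $j\le k$, and the best cuts for different values of $j$ need not coincide.

Rosman et al. [1] solve this problem with a *coreset* that preserves the cost of every candidate function. That is more than an optimizer needs. Section 8 of their supplement observes that dynamic programming becomes simple when cuts are limited to the endpoints of the coreset blocks, and then develops further tools to lift the limitation. Here we keep the limitation and ask for the smallest set of endpoints that makes it harmless.

### 1.1 Main Contribution

We prove three results. (i) Every signal has a composable set of $O(k\varepsilon^{-1/2}\log^4(1/\varepsilon))$ endpoints, plus a number independent of $k$, that preserves optimal segmentations up to a factor $1+\varepsilon$ (Theorem 3). (ii) A one-pass algorithm attains the same leading term, with no $\log n$ factor in that term's word count (Theorem 4). (iii) The exponent $1/2$ is optimal in every dimension, both for endpoint sets and for arbitrary streaming algorithms (Theorem 5).

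**Range of the bounds.** The term independent of $k$ is a large polynomial in $1/\varepsilon$ and the word length. The upper bounds improve on earlier work, and match the lower bound up to logarithmic factors, once $k$ exceeds that polynomial. We do not determine the answer for smaller $k$.

### 1.2 Problem Statement

A *signal* is a set $P=\{(1,p_1),\dots,(n,p_n)\}$ with $p_t\in\{-U,\dots,U\}^d$. Let $k\le n$ and $\varepsilon\in(0,1/2]$, and put
$$L=\lceil\log_2(ndU^2/\varepsilon)\rceil,\qquad \Lambda=\log_2(1/\varepsilon).$$
A word has $O(L)$ bits. Algorithms know $n$ and $U$, or upper bounds on them. Intervals $(a,b]$ consist of integers.

**Definition 1** ($j$-segment). *A $j$-segment $f$ consists of integers $0=t_0\le t_1\le\dots\le t_j=n$ and affine maps (lines) $f_1,\dots,f_j:\mathbb R\to\mathbb R^d$. It equals $f_i$ on the possibly empty piece $(t_{i-1},t_i]$. Its cuts are $t_1,\dots,t_{j-1}$, and*
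$$\mathrm{cost}(P,f)=\sum_{t=1}^n\|p_t-f(t)\|^2 .$$
*A $j$-segment of least cost is a $j$-segment mean.*

**Definition 2** (endpoint coreset). *Let $\{0,n\}\subseteq S\subseteq A\subseteq\{0,\dots,n\}$. The set $S$ is a $(k,\varepsilon)$-endpoint coreset for $(P,A)$ if the following holds. For every $j\le k$ and every $j$-segment $f$ with cuts in $A$, there is a $j$-segment $f'$ with cuts in $S$ such that*
$$f'_1=f_1,\qquad f'_j=f_j,\qquad \mathrm{cost}(P,f')\le(1+\varepsilon)\,\mathrm{cost}(P,f).$$
*When $A$ is omitted, it is $\{0,\dots,n\}$.*

With each point of $S$ we store the prefix sums of $p_t$, $tp_t$ and $\|p_t\|^2$. These $O(d)$ words give the best line and its cost between any two stored points.

Endpoint coresets compose. If a signal is divided into consecutive parts, the union of their coresets is a coreset of the whole, with the same $\varepsilon$. Indeed, a piece that crosses a boundary keeps its line on both sides, so the number of pieces does not grow.

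### 1.3 Related Work

**Coresets.** The closest work is [1], with $O(k\log n/\varepsilon^2)$ blocks in linear time and $O(k/\varepsilon^2)$ blocks existentially. It was extended to decision trees in [2]. Those coresets answer every cost query, which ours do not. Composable coresets were studied in general in [3]. We take from [4] the idea of filtering a stream before applying an offline construction. That work and [5] bring streaming memory down towards the offline coreset size for clustering and subspace problems.

**Streaming segmentation.** Bellman's dynamic program [6] finds the exact optimum offline. Guha, Koudas and Shim [7] obtain a one-pass $(1+\varepsilon)$-approximation for scalar signals in $O(k^2\varepsilon^{-1}\log n)$ space. Tatti [8] keeps $O(k/\varepsilon)$ candidates in each layer of the dynamic program. Guha [9] improves streaming histogram algorithms by reusing summaries of prefixes, and proves lower bounds for algorithms that must also estimate the error of every bucket. All earlier one-pass bounds that we know are at least of order $k/\varepsilon$.

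**Techniques.** Penalizing the number of segments and swapping parts of two paths are standard for Monge costs [10]. Least-squares costs are not Monge, and Lemmas 8 and 9 are our substitutes. It is classical that $O(1/\sqrt\varepsilon)$ chords approximate a convex curve [11]. The iteration in Lemma 10 is a discrete form of Widman's hole-filling argument [12].

Sections 2 and 3 state the results and Section 4 concludes. The supplementary material contains the full proofs.

## 2 An Endpoint Coreset for the $k$-Segment Mean

The construction rests on three observations. (i) The optimal cost is convex in the number of segments, up to a shift by one segment. Hence about $1/\sqrt\varepsilon$ solutions per scale suffice, and the others are obtained by splicing. (ii) Two segmentations can exchange parts at a price proportional to their local costs. This lets solutions at different scales share most of their cuts. (iii) The segments lost in splicing matter only when the cost drops steeply. This happens for few values of $j$, and then a near-optimal solution needs few cuts beyond those already stored.

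### 2.1 Computing an Endpoint Coreset

**Theorem 3.** *Algorithm 1 returns a $(k,\varepsilon)$-endpoint coreset for $(P,A)$ of size*
$$O\!\left(k\Lambda^4/\sqrt\varepsilon+L^5/\varepsilon^7\right).$$
*Given the prefix sums at $A$, it takes $d\cdot\mathrm{poly}(|A|,k,L,1/\varepsilon)$ time and $O(d|A|+k+1/\varepsilon)$ words.*

> **Algorithm 1:** ENDPOINTCORESET$(P,A,k,\varepsilon)$
> 1. Sweep through increasing penalties per segment. For each penalty, update an earlier solution only where the new optimum saves segments. Keep all cuts used (Lemma 12).
> 2. Add the optimal solutions for a few small penalties, and one with at most $k+1$ segments (Lemma 13).
> 3. For each exceptional choice of first cut, last cut and number of segments, add $O(1/\varepsilon^2)$ cuts (Section S5).

### 2.2 Parallel and Streaming Implementation

**Theorem 4.** *Algorithm 2 is deterministic, reads $P$ once, and returns a $k$-segment of cost at most $1+\varepsilon$ times the minimum. It takes $O(nd)+d\cdot\mathrm{poly}(k,L,1/\varepsilon)$ time and*
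$$O\!\left(dk\Lambda^4/\sqrt\varepsilon+dL^8/\varepsilon^9\right)\ \text{words}.$$

> **Algorithm 2:** STREAMSEGMENTATION$(P,k,\varepsilon)$
> 1. Filter the stream to $O(kL^2/\varepsilon^2)$ candidate cuts, and buffer them in chunks of $k$.
> 2. For each chunk, compute endpoint coresets for budgets $1,2,4,\dots$.
> 3. Maintain an allocation of segments to chunks. Discard coresets whose budgets are no longer needed (Section S6).
> 4. Run dynamic programming on the stored cuts.

Each chunk is compressed only from its own candidates, so errors do not accumulate. In the parallel setting, machines holding consecutive parts of the signal run Algorithm 1 independently and take the union of the results.

## 3 A Matching Lower Bound

**Theorem 5.** *There is a constant $\varepsilon_0>0$ such that the following hold for all $\varepsilon\le\varepsilon_0$, $k\ge1/\varepsilon$ and $d\ge1$, on signals with $n=O(k/\sqrt\varepsilon)$ and $U=\mathrm{poly}(n,d)$.*

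*(i) Every one-pass algorithm that outputs a $(1+\varepsilon)$-approximate $k$-segment mean with probability at least $2/3$ uses $\Omega(dk/\sqrt\varepsilon)$ bits.*

*(ii) For some signal, every $(k,\varepsilon)$-endpoint coreset has $\Omega(k/\sqrt\varepsilon)$ points.*

Thus, on streams of length about $k/\sqrt\varepsilon$, an algorithm must remember $\Omega(1)$ bits per input coordinate. By Theorem 4, much longer streams need little more when $k$ is large.

## 4 Conclusions

For $k\ge(L/\varepsilon)^9$, the one-pass memory of the $k$-segment mean problem is $dk/\sqrt\varepsilon$, up to the word length and a factor $O(\log^4(1/\varepsilon))$. Removing these factors and determining the additive term remain open. The constants are not optimized, and we make no claim about practical performance.

## References

[1] G. Rosman, M. Volkov, D. Feldman, J. W. Fisher III, D. Rus. Coresets for $k$-segmentation of streaming data. NIPS, 2014.

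[2] I. Jubran, E. Sanches, I. Newman, D. Feldman. Coresets for decision trees of signals. NeurIPS, 2021.

[3] P. Indyk, S. Mahabadi, M. Mahdian, V. Mirrokni. Composable core-sets for diversity and coverage maximization. PODS, 2014.

[4] V. Cohen-Addad, D. Woodruff, S. Zhou. Streaming Euclidean $k$-median and $k$-means with $o(\log n)$ space. FOCS, 2023.

[5] L. Wang, D. Woodruff, S. Xie, S. Zhou. Space-optimal streaming algorithms via efficient encodings. arXiv:2611.40650.

[6] R. Bellman. On the approximation of curves by line segments using dynamic programming. Comm. ACM, 1961.

[7] S. Guha, N. Koudas, K. Shim. Approximation and streaming algorithms for histogram construction problems. ACM TODS, 2006.

[8] N. Tatti. Strongly polynomial efficient approximation scheme for segmentation. arXiv:1805.11170.

[9] S. Guha. Tight results for clustering and summarizing data streams. ICDT, 2009.

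[10] A. Aggarwal, B. Schieber, T. Tokuyama. Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications. Discrete Comput. Geom., 1994.

[11] G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. Computing, 1992.

[12] K.-O. Widman. Hölder continuity of solutions of elliptic systems. Manuscripta Math., 1971.

---

# Supplementary Material

In Sections S1–S6, $\varepsilon$ is a sufficiently small power of $1/4$ and $\delta=\sqrt\varepsilon$. We prove approximation factors $1+O(\varepsilon)$, and the theorems follow by rescaling $\varepsilon$. Section S7 proves the lower bound.

## S1 1-Segment Costs

Let $c^*(I)$ be the least cost of a line on the interval $I$. If it is positive, some three consecutive points have a nonzero integer second difference. Hence $c^*(I)\in\{0\}\cup[1/6,2^L]$.

To keep numbers within a word, let $c(I)$ be $c^*(I)$ rounded down to a multiple of $\varepsilon/6$. Then $c\le c^*\le(1+\varepsilon)c$, and positive values of $c$ are at least $1/6$. Write $c(a,b)$ for $c((a,b])$. Both costs are *superadditive*: $c(a,b')\ge c(a,b)+c(b,b')$ for $a\le b\le b'$. In particular, they are monotone under inclusion.

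**Lemma 6** (extension). *Let $a<b<b'$, where $b-a\ge2$ and $b'-b\le\eta(b-a)$ for some $\eta\le1$. Every line $f$ satisfies*
$$\mathrm{cost}((b,b'],f)\le112\big(c^*(a,b')+\eta\,\mathrm{cost}((a,b],f)\big).$$
*The same holds with time reversed.*

*Proof.* Let $m=b-a$, and let $\bar t$ be the mean of $(a,b]$. Expand an affine map $u$ in an orthonormal basis of the affine functions on $(a,b]$. For $t\in(b,b']$, Cauchy–Schwarz gives
$$\|u(t)\|^2\le\Big(\frac1m+\frac{12(t-\bar t)^2}{m(m^2-1)}\Big)\sum_{s\in(a,b]}\|u(s)\|^2\le\frac{28}m\sum_{s\in(a,b]}\|u(s)\|^2 .$$
Take $u=g-f$, where $g$ is the best line on $(a,b']$. Then
$$\mathrm{cost}((b,b'],f)\le2\,\mathrm{cost}((b,b'],g)+56\eta\sum_{s\in(a,b]}\|u(s)\|^2.$$
The last sum is at most $2\,\mathrm{cost}((a,b],g)+2\,\mathrm{cost}((a,b],f)$. ∎

Put $\kappa=200$. Suppose that one of the intervals $I,J$ contains the other, or that $|I\cap J|\ge\max\{2,|J\setminus I|\}$. Then
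$$c(I\cup J)\le\kappa\,(c(I)+c(J)).\tag{1}$$
The first case is trivial. In the second, extend the best line of $I$ using Lemma 6.

Fix the set $A$ of allowed cuts. Define offsets $o_0=0$ and $o_{i+1}=\lfloor(1+\varepsilon)(o_i+1)\rfloor$. For $u,v\in A$, the *grid* of the block $(u,v]$ consists of the largest point of $A\cap[u,\min\{v,u+o_i\}]$, for each $i\geq0$. It contains $u$ and $v$ and has $O(L/\varepsilon)$ points.

**Lemma 7** (snapping). *Let $f$ be a $j$-segment with cuts in $A$. Its cuts strictly between $u$ and $v$ can be moved to the grid without changing $j$, $f_1$, $f_j$, or the values of $f$ outside the block. The cost increases by $O(c(u,v)+\varepsilon\,\mathrm{cost}((u,v],f))$.*

*Proof.* If there are at least two such cuts, move the first to $u$ and the others to $v$. Give the piece between them the best line of the block.

If there is exactly one cut $x$, move it to the first grid point $x'\ge x$. Then $x'-x\le\varepsilon(x-u)$. If $x'>x$, this forces $x-u\ge2$, and Lemma 6 applies with $\eta=\varepsilon$. ∎

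We use a variant of the balanced partition of [1]. A *round* with threshold $\sigma$ starts at $u\in A$ and finds the largest $v\in A$ with $c(u,v)\le\sigma$. It outputs the grid of $(u,v]$. If $v<n$, it also outputs the successor $v^+$ of $v$ in $A$. The round is then *complete*, and the next one starts at $v^+$.

Thresholds come from $\Sigma=\{0,\frac18,\frac14,\dots,2^L\}$. A complete round has $c(u,v^+)>\sigma$ and $c(u,v^+)\ge1/6$. So its cost exceeds half of the next threshold in $\Sigma$.

## S2 Convexity up to One Segment

A *segmentation* is a set $T$ with $\{0,n\}\subseteq T\subseteq A$. Its *segments* are the intervals between consecutive points. Their number is $\#T$ and their total cost is $c(T)$. Let $\mathrm{opt}(j)=\min\{c(T):\#T\le j\}$, and let $\phi$ be the greatest convex minorant of $\mathrm{opt}$ on $[1,\infty)$.

For a penalty $\lambda>0$, define
$$F_\lambda(T)=c(T)+\lambda\#T,\qquad F(\lambda)=\min_TF_\lambda(T)=\min_j(\phi(j)+\lambda j),\qquad M(\lambda)=F(\lambda)/\lambda .$$
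Let $T_\lambda$ be a minimizer with fewest segments. Put $N(\lambda)=\#T_\lambda$ and $E(\lambda)=c(T_\lambda)=\phi(N(\lambda))$. The functions $N$ and $M$ are nonincreasing, while $E$ is nondecreasing and right-continuous. For $\mu\le\lambda$, evaluating $T_\lambda$ at the penalties $\mu$ and $2\lambda$ gives
$$\mu\,(N(\mu)-N(\lambda))\le E(\lambda)-E(\mu),\qquad E(\lambda)/\lambda\le2\,(M(\lambda)-M(2\lambda)).\tag{2}$$

**Lemma 8.** *For every integer $j\ge1$, $\mathrm{opt}(j+1)\le\phi(j)$.*

*Proof.* We may assume $\phi(j)<\mathrm{opt}(j)$. Then, for some $\lambda>0$, there are minimizers $R,T$ of $F_\lambda$ with $\#R<j<\#T$ and $F(\lambda)=\phi(j)+\lambda j$.

For $x\in R\cup T$, let $X$ consist of $x$, the points of $T$ before $x$, and the points of $R$ after $x$. Define $Y$ with $R$ and $T$ exchanged. Superadditivity gives $c(X)+c(Y)\le c(R)+c(T)$, and $\#X+\#Y\le\#R+\#T+1$. Since $F_\lambda(Y)\ge F(\lambda)$, we get $F_\lambda(X)\le F(\lambda)+\lambda$.

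As $x$ runs from $0$ to $n$, the count $\#X$ goes from $\#R$ to $\#T$ in steps of at most one. Choose $x$ with $\#X=j+1$. ∎

## S3 Exchanging Parts of Two Segmentations

Given segmentations $R$ and $T$, call $x\in T$ *idle* if $x-1,x+1\in R$ and $(x,x+2]$ is a segment of $T$. That segment has cost zero.

For a set $S$, let $\overline S=S\cup\{x:x-1,x+1\in S\}$. Then $|\overline S|\le2|S|$ and $\overline{\overline S}=\overline S$. Idle points lie in $\overline R$.

**Lemma 9** (windows). *For any $R$ and $T$, the set $\{0,\dots,n\}$ can be divided into consecutive windows $W_i$, each meeting both $R$ and $T$, with the following properties. Let $I_i$ and $J_i$ be the segments of $R$ and $T$ leading from $W_i$ to $W_{i+1}$. Put $\pi_i=c(I_i\cup J_i)$ and $D_i=|R\cap W_i|-|T\cap W_i|$.*

*(a) $\pi_i\le\kappa(c(I_i)+c(J_i))$. Hence $\sum_i\pi_i\le\kappa(c(R)+c(T))$.*

*(b) $W_i$ contains at most $|D_i|+3$ non-idle points of $T$.*

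*(c) Let $X$ follow $T$ on some of the windows and $R$ on the others, and let $Y$ make the opposite choices. Then $\#X+\#Y=\#R+\#T$, and*
$$c(X)+c(Y)\le c(R)+c(T)+2\textstyle\sum'\pi_i,$$
*where the sum is over the boundaries at which the choice switches.*

*(d) If $R$ or $T$ has $F_\mu$-value at most $F(\mu)+e$, then*
$$\textstyle\sum_i|D_i|\le|\#R-\#T|+O\big((c(R)+c(T)+e)/\mu\big).$$

*Proof.* A *cell* is a segment of $R\cup T$. It equals $I\cap J$ for a segment $I$ of $R$ and a segment $J$ of $T$. Call it a *site* if (1) holds. The first and last cells are sites, because their two segments are nested.

A cell that is not a site has one endpoint in $R\setminus T$ and the other in $T\setminus R$. Suppose two adjacent cells are not sites. Together they form one segment of $R$ or $T$. If the longer cell had length at least two, it would satisfy the second condition for (1). So both have length one.

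Scan from left to right, selecting each site that shares neither of its segments with the previously selected site. Place a window boundary between the endpoints of each selected site. Every window then meets both $R$ and $T$, and (a) holds.

For (b), the first window contains only the point $0$ of $R\cup T$. Consider a later window, and let $z$ be the larger right endpoint of the two segments entering it. The points of the window before $z$ all belong to the same one of $R,T$. The points from $z$ onwards are separated by non-sites, so they contribute at most one to $D_i$ in absolute value. Hence at most $|D_i|+1$ points precede $z$. Among the points from $z$ onwards, every point of $T$ other than the first and last point is idle. This proves (b).

For (c), the segments of $X$ and $Y$ together are those of $R$ and $T$, except at switches. There, $I_i$ and $J_i$ are replaced by two subintervals of $I_i\cup J_i$, which we call *crossing segments*.

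For (d), let $X$ take in each window the side with fewer points. Then $c(X)\le(1+2\kappa)(c(R)+c(T))$ and $\#X=\#R-D^+=\#T-D^-$, where $D^\pm$ are the sums of the positive and negative parts of the $D_i$. Since $F_\mu(X)\ge F(\mu)$, one of $D^\pm$ is at most $(c(X)+e)/\mu$. Finally, $D^+-D^-=\#R-\#T$. ∎

## S4 Sharing Cuts across Penalties

Fix $\mu_0>0$ and put $\mu_s=2^s\mu_0$. *Scale $s$* is the interval $[\mu_s,\mu_{s+1})$. Let $h_s(T)$ be the number of segments of $T$ with cost above $\varepsilon\mu_s$.

**Lemma 10** (few expensive segments). *There are numbers $g_s$ with $\sum_{s\ge0}g_s=O(\Lambda^2M(\mu_0))$ such that $E(\lambda)/\lambda+h_s(T_\lambda)\le g_s$ for every $\lambda$ in scale $s\ge0$.*

*Proof.* For $s<\Lambda$, take $g_s=M(\mu_0)$. For $s\ge\Lambda$, put $\mu=\varepsilon\mu_s=\mu_{s-\Lambda}$ and $G=M(\mu)-M(\mu_{s+2})$. We show that $g_s=O(\Lambda G)$ works. The sum then telescopes.

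By (2), both $E(\lambda)/\lambda$ and $E(\mu)/\mu$ are at most $2G$. Also
$$N(\mu)-N(\lambda)\le M(\mu)-M(\lambda)+E(\lambda)/\lambda\le3G.$$
Apply Lemma 9 to $R=T_\mu$ and $T=T_\lambda$. By part (d), $\sum|D_i|=O(G)$.

Let $H=\lceil\kappa\ln(1/\varepsilon)\rceil$. Call window $i$ *quiet* if $D_{i'}=0$ whenever $|i'-i|\le H$. There are $O(HG)$ other windows. By part (b), only $O(HG)$ segments of $T$ with positive cost start in them.

Fix a quiet window $i$. Let $u_t$ be the total cost of the segments of $T$ with an endpoint in windows $i-t,\dots,i+t$. Let $y$ be the corresponding total for $R$ with $t=H$.

For $1\le t\le H$, replace $T$ by $R$ on these windows. This preserves the number of segments, so it cannot lower the cost. It removes cost $u_t$ and adds at most $y$ plus the prices $\pi$ of the outer boundaries. The segments of $T$ across those boundaries cost at most $u_t-u_{t-1}$ together. Therefore
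$$u_t\le(1+\kappa)y+\kappa(u_t-u_{t-1}),\quad\text{that is,}\quad u_{t-1}\le\Big(1-\frac1\kappa\Big)u_t+\frac{1+\kappa}{\kappa}\,y .$$
Iterating gives $u_0\le\varepsilon u_H+(1+\kappa)y$.

Sum over the quiet windows. Each segment is counted $O(H)$ times on the right, so the total is $O(H)(\varepsilon E(\lambda)+E(\mu))=O(HG\mu)$. Hence $O(HG)$ segments of cost above $\mu$ start in quiet windows. ∎

Next we discretize the penalties. To *truncate* a number in the octave $[2^i,2^{i+1})$, round it down to a multiple of $\delta2^i$. Zero stays zero. Two penalties are in the same *class* if they have the same truncations of $\lambda/\mu_0$ and of $E(\lambda)$.

Each class is an interval with a least element, its *representative*. Every $\mu_s$ is a representative. Both truncations are monotone in $\lambda$. So a range on which $\lambda/\mu_0$ meets $x$ octaves and $E$ meets $y$ octaves contains $O((x+y)/\delta)$ classes.

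Put $C=16\kappa$ and $\varepsilon'=(C+1)\varepsilon$. Call a segmentation $X$ *$\lambda$-good* if
$$(1-\varepsilon')c(X)+\lambda\#X\le F(\lambda).$$

**Claim 11.** *Let $\lambda'\le\lambda$ be in the same class. If $\#X\le N(\lambda')$ and $F_{\lambda'}(X)\le F(\lambda')+C\varepsilon E(\lambda')$, then $X$ is $\lambda$-good.*

*Proof.* We have $F(\lambda')\le F(\lambda)-(\lambda-\lambda')N(\lambda)$. Thus
$$F_\lambda(X)\le F(\lambda)+C\varepsilon E(\lambda')+(\lambda-\lambda')(N(\lambda')-N(\lambda)).$$
Since $\lambda-\lambda'\le\delta\lambda'$, (2) bounds the last term by $\delta(E(\lambda)-E(\lambda'))\le\delta^2E(\lambda')$. Finally, $\#X\le N(\lambda')$ implies $c(X)\ge E(\lambda')$. ∎

**Lemma 12** (sharing). *There is a set $S_0\subseteq A$ of size $O(M(\mu_0)\Lambda^4/\delta)$ with the following property. For $\lambda=\mu_0$ and for every representative $\lambda\ge2\mu_0$, it contains a segmentation $X_\lambda$ with*
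$$F_\lambda(X_\lambda)\le F(\lambda)+C\varepsilon E(\lambda),\qquad 0\le N(\lambda)-\#X_\lambda\le E(\lambda)/\lambda,\qquad c(X_\lambda)\le2E(\lambda).\tag{3}$$

*Proof.* **Construction.** Let $X_{\mu_0}=T_{\mu_0}$. For $\lambda>2^L$, let $X_\lambda=T_\lambda=\{0,n\}$. For any other representative $\lambda$ in scale $s\ge1$, put
$$\mu=\mu_{s-1},\qquad R=X_\mu,\qquad T=T_\lambda,\qquad r=N(\mu)-N(\lambda).$$
Take the windows of Lemma 9. Join $W_i$ to $W_{i+1}$ whenever $I_i$ or $J_i$ costs more than $\varepsilon\mu_s$, and call the resulting unions *zones*. A boundary between zones has price at most $4\kappa\varepsilon\mu$. Let $X=X_\lambda$ follow $T$ on the zones where $T$ has fewer points than $R$, and $R$ elsewhere. Let $Y$ make the opposite choices.

**Error.** Put $\theta=\#T-\#X=\#Y-\#R\ge0$. The number of zones on which $X$ follows $T$ is at most $\#R-\#X\le r+\theta$. By Lemma 9(c),
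$$F_\lambda(X)+F_\mu(Y)\le F(\lambda)+F_\mu(R)-(\lambda-\mu)\theta+C\varepsilon\mu(r+\theta).$$
By induction, $F_\mu(R)-F_\mu(Y)\le C\varepsilon E(\mu)$. By (2), $\mu r\le E(\lambda)-E(\mu)$. Since $\mu\le\lambda/2$ and $\varepsilon$ is small,
$$F_\lambda(X)+\lambda\theta/4\le F(\lambda)+C\varepsilon E(\lambda).$$
As $F_\lambda(X)\ge F(\lambda)$, we get $\lambda\theta\le4C\varepsilon E(\lambda)$. It follows that $c(X)\le(1+4C\varepsilon)E(\lambda)$. This proves (3).

**New points in one step.** By (2), (3) and Lemma 9(d), $\sum|D_i|=O(E(\lambda)/\lambda)$. At most $h_s(R)+h_s(T)$ boundaries were joined. So the zones on which $X$ follows $T$ comprise at most $\sum|D_i|+h_s(R)+h_s(T)$ windows. By Lemma 9(b),
$$|X_\lambda\setminus\overline R|=O\big(E(\lambda)/\lambda+h_s(T_\lambda)+h_s(R)\big).\tag{4}$$
Write $h'_s=h_s(X_{\mu_{s-1}})$. The right side of (4) is $O(g_s+h'_s)$ by Lemma 10. It is also $O(E(\lambda)/(\varepsilon\mu_s))$ by Markov's inequality.

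**New points in one scale.** Let $E_{\max}\le2\mu_sg_s$ be the largest value of $E$ on scale $s$. There are $O(\Lambda/\delta)$ classes with $E\ge\varepsilon E_{\max}$, and for them we use the first bound. For the others we use the second. They number $O(1/\delta)$ per octave of $E$, so they contribute a geometric series with sum $O(g_s/\delta)$. The scale therefore contributes $O((g_s+h'_s)\Lambda/\delta)$ points.

**All scales.** At most $2g_s$ of the segments counted by $h'_s$ cost more than $\mu_s$. A fixed interval has cost in $(\varepsilon\mu_s,\mu_s]$ for at most $\Lambda$ values of $s$. An interval counted by $h'_s$ entered the sequence $X_{\mu_0},X_{\mu_1},\dots$ at some index $s'<s$. It did so either as a segment counted by $h_{s'}(T_{\mu_{s'}})$ or as one of $O(g_{s'})$ crossing segments. Hence $\sum h'_s=O(\Lambda\sum g_s)=O(\Lambda^3M(\mu_0))$.

Let $S'$ be the union of $T_{\mu_0}$ and all the sets in (4). Then $|S'|=O(M(\mu_0)\Lambda^4/\delta)$. By induction, every $X_\lambda$ lies in $\overline{S'}$. Take $S_0=\overline{S'}\cap A$. ∎

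From now on, set $\mu_0=\phi(k)/k$ if $\phi(k)>0$, and $\mu_0=\varepsilon/(100k)$ otherwise. In both cases $M(\mu_0)\le2k$.

**Lemma 13** (two extra segments). *There is a set $S_1$ with $S_0\subseteq S_1\subseteq A$ and $|S_1|=O(k\Lambda^4/\delta)$ that contains, for every $j\le k$, a segmentation with at most $j+2$ segments and cost at most $\phi(j)/(1-\varepsilon')$.*

*Proof.* We arrange that for all $\lambda\ge0$ and $j\le k$, some $X\subseteq S_1$ satisfies
$$(1-\varepsilon')c(X)+\lambda\#X\le\phi(j)+\lambda(j+1).\tag{5}$$
Any $\lambda$-good $X$ does. So Claim 11 and Lemma 12 cover $\lambda\ge2\mu_0$.

Let $\lambda_*=\phi(k)-\phi(k+1)$. Add a segmentation attaining $\mathrm{opt}(k+1)$. For $\lambda\le\lambda_*$ it satisfies (5), by Lemma 8 and the convexity of $\phi$.

It remains to treat $\lambda_*<\lambda<2\mu_0$. If $\phi(k)=0$, then $F(\lambda)\le\lambda k<1/6$. So $E(\lambda)=0$ and $T_{\mu_0}$ is optimal throughout this range.

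Suppose $\phi(k)>0$. For $\max\{\lambda_*,\varepsilon\mu_0\}\le\lambda<2\mu_0$, we have $N(\lambda)\le k$ and $\phi(k)\le E(\lambda)\le3\phi(k)$. This range meets $O(\Lambda/\delta)$ classes. For each, add $T_{\lambda'}$, where $\lambda'$ is its least member in the range, and apply Claim 11. If $\lambda_*<\lambda<\varepsilon\mu_0$, the stored $T_{\varepsilon\mu_0}$ has at most $N(\lambda)$ segments and cost at most $(1+\varepsilon)\phi(k)\le(1+\varepsilon)E(\lambda)$. So it is $\lambda$-good.

Let $\phi_1$ be the function $\phi$ for the allowed set $S_1$. Choose $-\lambda$ to be a slope of $(1-\varepsilon')\phi_1$ at $j+1$. Then (5) gives $(1-\varepsilon')\phi_1(j+1)\le\phi(j)$. Apply Lemma 8 with $S_1$ in place of $A$. ∎

## S5 The $(k,\varepsilon)$-Endpoint Coreset

*Proof of Theorem 3.* Increase $k$ to at least $8/\varepsilon$. This affects only the additive term.

**First and last cuts.** For every $\sigma\in\Sigma$, run the first $2/\varepsilon+1$ rounds from time $0$. Do the same from time $n$ with time reversed. The set $Z$ of all outputs has size $O(L^2/\varepsilon^2)$.

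Let $f$ have at most $k$ pieces, cuts in $A$, and cost $V_0$. We may assume it has a cut. Let $a$ be its first cut, and let $\sigma$ be the largest threshold at most $\varepsilon V_0$. Each complete round costs more than $\varepsilon V_0/2$, while $c(0,a)\le V_0$. So $a$ lies within the rounds that were run.

By Lemma 7, we can move the first cut into $Z$ at an extra cost $O(\varepsilon V_0)$. Repeat this for the last cut. Every moved cut lands in $Z$. We may thus assume that the first and last cuts $a,b$ of $f$ are in $Z$.

Let $j\le k$ be the number of nonempty pieces of $f$. Let $T=T_{a,b,j}$ be a cheapest segmentation with $j$ segments such that $\{a,b\}\subseteq T\subseteq\{0,n\}\cup[a,b]$. Put $V=c(T)$, so that $\mathrm{opt}(j)\le V\le\mathrm{cost}(P,f)$.

**Ordinary triples.** Suppose $j\ge5$ and $\phi(j-4)\le(1+\varepsilon)V$. Lemma 13 gives a segmentation in $S_1$ with at most $j-2$ segments and cost at most $(1+O(\varepsilon))V$. Fit its best lines, and add empty first and last pieces carrying the first and last lines of $f$. Pad with further empty pieces if necessary. This is the required $f'$.

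**Exceptional triples.** Otherwise, $j\le4$ or $\mathrm{opt}(j-4)>(1+\varepsilon)\mathrm{opt}(j)$. Since $\mathrm{opt}$ is monotone with values in $\{0\}\cup[1/6,2^L]$, there are $O(L/\varepsilon)$ such $j$. So there are $O(L^5/\varepsilon^5)$ exceptional triples $(a,b,j)$. We add $O(1/\varepsilon^2)$ points for each.

If $V>0$, then $\mu_0\le\varepsilon V/8$, so we can choose $\mu=\mu_s\in(\varepsilon V/16,\varepsilon V/8]$ with $s\ge0$. When $j\ge5$, convexity gives $\phi(j-4)-\phi(j-3)>\varepsilon V/4>\mu$. Thus $N(\mu)\ge j-3$, which also holds when $j\le4$. From $E(\mu)+\mu N(\mu)\le V+\mu j$ we get $E(\mu)\le2V$ and $N(\mu)\le j+16/\varepsilon$.

If $V=0$, take $\mu=\mu_0$. Then $E(\mu)=0$ and $j-3\le N(\mu)\le j$.

In both cases, (3) shows that $R=X_\mu$ satisfies
$$c(R)=O(V),\qquad F_\mu(R)\le F(\mu)+O(\varepsilon V),\qquad|\#R-j|=O(1/\varepsilon).$$
Apply Lemma 9 to $R$ and $T$. It gives $\sum|D_i|=O(1/\varepsilon)$ and $\sum\pi_i=O(V)$.

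Divide the windows into groups by keeping every $(1/\varepsilon)$-th boundary. For one of the $1/\varepsilon$ shifts, the kept boundaries have total price $O(\varepsilon V)$. Let $X$ follow $T$ on each group that contains a window with $D_i\ne0$, or one of the first two or last two windows. Let it follow $R$ elsewhere, and let $Y$ make the opposite choices.

Then $\#X=j$ and $\#Y=\#R$. The latter implies $c(Y)\ge c(R)-O(\varepsilon V)$. By Lemma 9(c), $c(X)\le V+O(\varepsilon V)$. By Lemma 9(b), $|X\setminus\overline R|=O(1/\varepsilon^2)$.

The first and last segments of $X$ are those of $T$. Define $f'$ by keeping the first and last pieces of $f$ and using the segments of $X$, with their best lines, between $a$ and $b$. By the choice of $T$, we have $\mathrm{cost}(P,f')\le(1+O(\varepsilon))\,\mathrm{cost}(P,f)$.

The coreset is the union of $\overline{S_1}\cap A$ and all these sets $X$. It has the stated size.

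**Resources.** Each segmentation above comes from a scan of two others or from a shortest path on $A$, possibly with a prescribed number of edges. Dynamic programming finds such paths, and the values of $\mathrm{opt}$, in polynomial time and linear space, recomputing rows when backtracking. Each representative is a grid value or the negative of a slope of $\phi$, so it is a rational with $O(L)$ bits. We process one representative or triple at a time and mark its points in $A$. ∎

## S6 Streaming Implementation

*Proof of Theorem 4.* Let $\mathrm{OPT}$ be the cost of a $k$-segment mean.

**Filter.** Run rounds with all times allowed, starting at threshold $0$. After every $3k/\varepsilon$ complete rounds, advance to the next threshold in $\Sigma$. This can be done online with a delay of one point, in $O(d)$ words and $O(d)$ time per point. The output set $A$ has $O(kL^2/\varepsilon^2)$ points, each emitted with its prefix sums.

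Suppose a threshold $\sigma>0$ is reached. At least $2k/\varepsilon$ rounds of the preceding threshold have no optimal cut in their interior, and each costs more than $\sigma/2$. Hence $\sigma\le\varepsilon\,\mathrm{OPT}/k$. Apply Lemma 7 to the fewer than $k$ blocks that contain an optimal cut in their interior. This gives a $k$-segment $f$ with cuts in $A$ and cost $V\le(1+O(\varepsilon))\mathrm{OPT}$.

**Chunks.** Divide the signal at every $k$-th point of $A$. There are $m\le m_0=O(L^2/\varepsilon^2)$ chunks, and $m_0$ is known in advance. Put $b=4m_0/\varepsilon$.

When chunk $i$ has been buffered, compute its function $\phi_i$ and the nonincreasing *gains* $\phi_i(j)-\phi_i(j+1)$, for $1\le j<k$. Keep the $k-1$ largest gains seen so far, breaking ties in favor of smaller $(i,j)$. Let $k_i-1$ be the number kept from chunk $i$. Later chunks can only decrease $k_i$. By convexity, for every integer $0\le t\le k-1$,
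$$\min\Big\{\sum_i\phi_i(j_i):\ j_i\ge1,\ \sum_i(j_i-1)\le t\Big\}\ \text{ is attained at integers } j_i\le k_i.\tag{6}$$

For chunk $i$, with its points of $A$ as allowed cuts, store endpoint coresets for budgets $1,2,4,\dots$, up to the first budget at least $k_i+b$. Discard larger ones when $k_i$ decreases. Since $\sum k_i\le k+m$, the number of stored points is
$$O\big((k+mb)\Lambda^4/\delta+mL\cdot L^5/\varepsilon^7\big)=O\big(k\Lambda^4/\delta+L^8/\varepsilon^9\big).$$
The work on a chunk and the final dynamic program fit within the stated time and space.

**Approximation.** Let $f$ have $j_i$ nonempty pieces on chunk $i$. Then $\sum(j_i-1)\le k-1$ and $\sum\phi_i(j_i)\le V$. If $j_i\le k_i+b$ for all $i$, apply Definition 2 to each chunk and compose.

Otherwise, $j_i>k_i+b$ for some $i$. By (6), $\phi_i(k_i)\le V$. So every gain of this chunk at an index of at least $k_i+b/2$ is at most $2V/b$. Lowering $j_i$ by $2m$ therefore raises $\phi_i(j_i)$ by at most $\varepsilon V$.

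By (6), there are integers $j'_i\le k_i$ with $\sum(j'_i-1)\le k-1-2m$ and $\sum\phi_i(j'_i)\le(1+\varepsilon)V$. By Lemma 8, chunk $i$ has a segmentation with at most $j'_i+1$ segments and cost at most $\phi_i(j'_i)$. Fit its best lines and move its cuts to the stored points using Definition 2. The total number of pieces is $\sum(j'_i+1)<k$, and the total cost is at most $(1+O(\varepsilon))V$. ∎

## S7 No Smaller Summary Exists

We prove Theorem 5, using the exact cost $c^*$. Choose a small constant $\beta$ with $1/\beta$ an integer, and then a much smaller constant $\gamma\le\beta^2$. In Lemmas 14 and 15, constants in $O(\cdot)$ do not depend on $\beta$ or $\gamma$.

Let $Q$ be the largest multiple of $1/\beta$ with $Q^2\le\gamma/\varepsilon$. It is large when $\varepsilon_0$ is small, and $Q^2\le\gamma k$. Put
$$n_0=Qk,\qquad q=\lfloor2^{-150}Q\rfloor,\qquad\ell_r=2(Q+r)\quad(1\le r\le q).$$
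Write $\hat x=2\lceil x/2\rceil$. Given even phases $\theta_r$, define the *tracks*
$$B_r=\{x\in\mathbb Z:\hat x\equiv\theta_r\ (\mathrm{mod}\ \ell_r)\},\qquad B=\textstyle\bigcup_rB_r.$$
For a segmentation $T$ of $(0,n_0]$, let $\mathrm{dev}_r(T)=\sum_I(|I|-\ell_r)^2$, summed over its segments. Let $\mathrm{off}(T)$ be the number of its interior cuts outside $B$. A segment is *$r$-private* if its length is $\ell_r$ and its right endpoint lies in $B_r$ and in no other track.

**Lemma 14** (tracks). *There are phases and a set $\mathcal R$ of at least $q/2$ indices with the following property. If $r\in\mathcal R$, $\#T\ge k/4$ and $\mathrm{dev}_r(T)+\mathrm{off}(T)\le10^{-4}k$, then $T$ has at least $k/100$ segments that are $r$-private.*

*Proof.* Choose the phases independently and uniformly. Let $K$ be the least even integer that is at least $(\log_2Q)/100$, and fix $r$.

Call an integer sequence $x_1<\dots<x_K$ in $(0,n_0]$ *regular* if $\sum_i|x_{i+1}-x_i-\ell_r|\le K/10$. There are at most $n_08^K$ regular sequences. Call one *crowded* if at least $0.8K$ of its points lie in $\bigcup_{s\ne r}B_s$.

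Fix a regular sequence. For $s\ne r$, let $Y_s$ count its points in $B_s$. These variables are independent and have three properties.

- $\Pr[Y_s>0]\le K/Q$.
- $Y_s\le0.6K$. Indeed, at least $0.4K$ of the disjoint pairs $(x_{2i-1},x_{2i})$ have difference $\ell_r$, and such a pair cannot lie in $B_s$.
- $Y_s\ge2$ is possible for at most $3K^3$ indices $s$. Indeed, $Q+s$ must divide some $(\hat x_i-\hat x_{i'})/2\in[1,3KQ]$, and each such number has at most $3K$ divisors above $Q$.

With $\xi=Q^{1.5/K}\le2^{150}$, it follows for large $Q$ that
$$\mathbb E\,\xi^{\sum_sY_s}\le(1+KQ^{-0.1})^{3K^3}(1+\xi K/Q)^q\le2e^K .$$
So the sequence is crowded with probability at most $2e^KQ^{-1.2}$. Since $(8e)^K=O(Q^{0.045})$, the expected number of crowded regular sequences is at most $kQ^{-0.1}$. Hence some choice of phases leaves at most $2kQ^{-0.1}$ of them for at least half of the indices $r$. Let $\mathcal R$ be this set of indices.

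Split the interior cuts of $T$ into at least $k/(5K)$ disjoint groups of $K$ consecutive cuts, ignoring a remainder. At most $10^{-3}k/K$ groups are irregular or have more than $K/10$ points outside $B$. For large $Q$, at most $10^{-3}k/K$ regular groups are crowded. Every remaining group has at least $K/10$ points that lie only in $B_r$. This gives at least $0.019k$ such cuts. At most $10^{-4}k$ of them end a segment whose length differs from $\ell_r$. ∎

**The signal.** Fix these phases and put $\alpha=\lceil\sqrt d\rceil$. For even $t\in[0,n_0+1]$, let $w_t\in\{\pm1\}^d$ be hidden data. Define
$$z_t=\begin{cases}\beta Q^2\,\mathbf 1_B(t)\,e_1+\beta^2Q^2w_t/\alpha&t\text{ even},\\0&t\text{ odd},\end{cases}\qquad h_t=z_{t-1}-2z_t+z_{t+1},\qquad p_t=t^2e_1+h_t,$$
where $h_t$ and $p_t$ are defined for $1\le t\le n_0$. The actual input is the integer signal $\alpha p$. Scaling does not affect approximation ratios, so we analyze $p$.

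Note that $\|z_t\|\le2\beta Q^2$. For every scalar sequence $g$, summation by parts gives
$$\sum_{t=a+1}^bh_tg_t=\sum_{t=a+1}^bz_t(g_{t-1}-2g_t+g_{t+1})+\Big[z_{x+1}g_x-z_xg_{x+1}\Big]_{x=a}^{x=b}.\tag{7}$$

Let $T_r$ be the segmentation whose interior cuts are the even points of $B_r$ strictly between $0$ and $n_0$. Put $j_r=\#T_r$, so that $k/4\le j_r<k$.

**Lemma 15** (decoding). *Let $r\in\mathcal R$, and let $f$ be a $(1+\varepsilon)$-approximate $j_r$-segment mean of $p$. From $f$ and $r$, without knowing $w$, one can find at least $k/100$ cuts $b$ of $f$ that lie only in track $B_r$ and have distinct $\hat b$. One can also guess the corresponding vectors $w_{\hat b}$ so that at most a quarter of all guessed signs are wrong.*

*Proof.* Refine the cuts of $f$ to a segmentation $T$ with exactly $j_r$ segments, by splitting unit segments off the left ends of pieces. No added cut ends a segment of length $\ell_r$. Let $f_T$ consist of the best lines on the segments of $T$. By orthogonality,
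$$\mathrm{cost}(p,f)=c^*(T)+\|f-f_T\|^2.$$
The optimal cost is at most $c^*(T_r)=O(Q^5k)$, and $\varepsilon\le\gamma/Q^2$. Since $c^*(T)$ is at least the optimal cost,
$$c^*(T)\le c^*(T_r)+O(\gamma Q^3k),\qquad\|f-f_T\|^2=O(\gamma Q^3k).\tag{8}$$

**Cost of one segment.** Let $(a,b]$ have length $\ell=\ell_r+\Delta$ and mean $\bar t$. The residual of $t^2$ on it is $(t-\bar t)^2-(\ell^2-1)/12$. Its squared norm is $\psi(\ell)=(\ell^5-5\ell^3+4\ell)/180$. It equals $(\ell-1)(\ell-2)/6$ at $a+1$ and $b$, and $(\ell+1)(\ell+2)/6$ at $a$ and $b+1$.

Let $u_x$ and $v_x$ be the first coordinates of $z_{x+1}-z_x$ and $z_{x+1}+z_x$. Let $\Pi$ be the projection onto lines on $(a,b]$. By (7),
$$c^*(a,b)=\psi(\ell)+\sum_{t=a+1}^b\big(\|h_t\|^2+4\langle z_t,e_1\rangle\big)+\frac{\ell^2+2}3(u_b-u_a)-\ell(v_a+v_b)-\|\Pi h\|^2.\tag{9}$$

We need four estimates.

- Write $\psi(\ell)=\psi(\ell_r)+\psi'(\ell_r)\Delta+\rho(\ell)$. Then
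$$\rho(\ell)=\frac{\Delta^2}{180}\big(\ell^3+2\ell^2\ell_r+3\ell\ell_r^2+4\ell_r^3-5\ell-10\ell_r\big)\ge\frac{Q^3\Delta^2}8 .$$
- Since $\Delta$ is an integer, $|\Delta|\le\Delta^2$. Replacing $\ell$ by $\ell_r$ in the terms containing $u$ and $v$ therefore changes (9) by $O(\beta Q^3\Delta^2)$.
- $v_x=\beta Q^2\mathbf 1_B(x)+O(\beta^2Q^2)$.
- Apply (7) to an orthonormal basis of the affine functions on $(a,b]$, using the constant function when $\ell=1$. Its members are $O(\ell^{-1/2})$ on $[a,b+1]$. Thus $\|\Pi h\|^2=O(\beta^2Q^4/\ell)=O(\beta^2Q^3(1+\Delta^2))$.

**Cost of a segmentation.** Sum (9) over any segmentation $T'$ with $j_r$ segments. The terms in $u$ telescope, and $\sum\Delta=n_0-j_r\ell_r$ is fixed. So, for a number $C_r$ independent of $T'$,
$$c^*(T')=C_r+\sum_I\rho(|I|)+2\beta Q^2\ell_r\,\mathrm{off}(T')\pm O\big(\beta Q^3\,\mathrm{dev}_r(T')+\beta^2Q^3k\big).$$
For $T_r$, no cut is outside $B$, and only the first and last segments can have length other than $\ell_r$. Since $Q^5\le\gamma Q^3k$, we obtain $c^*(T_r)\le C_r+O(\beta^2Q^3k)$. For small $\beta$, (8) now gives
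$$\mathrm{dev}_r(T)/16+4\beta\,\mathrm{off}(T)=O(\beta^2k).$$
Hence $\mathrm{dev}_r(T)+\mathrm{off}(T)=O(\beta k)\le10^{-4}k$. By Lemma 14, $T$ has at least $k/100$ segments that are $r$-private.

**Reading the data.** Let $(a,b]$ be one of them. Let $g$ be the affine function equal to $0$ at the odd member of $\{a,a+1\}$ and to $1$ at the odd member of $\{b,b+1\}$. Since $p-f_T$ is orthogonal to $g$ on $(a,b]$, (7) gives
$$\sum_{t=a+1}^b\big(f_T(t)-t^2e_1\big)g_t=(-1)^{b+1}z_{\hat b}.$$
Substitute $f$ for $f_T$ to estimate $z_{\hat b}$. Then subtract the known term $\beta Q^2e_1$ and take signs.

Since $\sum g_t^2\le4Q$, Cauchy–Schwarz and (8) bound the total squared error of these estimates by $O(\gamma Q^4k)$. Each wrong sign contributes at least $\beta^4Q^4/\alpha^2$. So $O(\gamma dk/\beta^4)$ signs are wrong. For small $\gamma$, this is at most $dk/400$. ∎

*Proof of Theorem 5.* For (ii), an endpoint coreset of $p$ contains the cuts of a $(1+\varepsilon)$-approximate $j_r$-segment mean for every $r\in\mathcal R$. The cuts supplied by Lemma 15 are disjoint for different $r$. So the coreset has at least $kq/200=\Omega(k/\sqrt\varepsilon)$ points.

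For (i), append to $p$ a suffix that depends only on $r$. It has $k-j_r$ constant blocks, with values alternating between $n_0^4e_1$ and $-n_0^4e_1$. Each block has length two, except that the last is extended to make $n=n_0+2k$. The optimal $k$-segment cost is at most the optimal $j_r$-segment cost of the prefix.

For $x=n_0+2i$ with $0\le i<k-j_r$, covering $x,x+1,x+2$ by one line costs $\Omega(n_0^8)$, far more than the optimum. So every $(1+\varepsilon)$-approximation has a cut in each of the disjoint sets $\{x,x+1\}$. It therefore has at most $j_r$ pieces on the prefix, and its restriction satisfies the hypothesis of Lemma 15.

Let the algorithm use $m$ bits, and draw $w$ and $r\in\mathcal R$ uniformly. Fix the algorithm's random choices so that it succeeds with probability at least $2/3$. Then, with probability at least $1/3$ over $w$, it succeeds for at least half of the indices in $\mathcal R$.

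The memory state after the prefix, together with this set of indices, determines a list of guesses through Lemma 15. The list concerns at least $dkq/400$ distinct signs of $w$, and at most a quarter of its guesses are wrong. By Hoeffding's inequality, a fixed list of this length is that accurate with probability at most $e^{-dkq/3200}$. A union bound over states and sets of indices gives
$$2^m\,2^q\,e^{-dkq/3200}\ge1/3 .$$
Since $k$ is large, $m=\Omega(dkq)=\Omega(dk/\sqrt\varepsilon)$. ∎
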